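\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bb}{\bar{\beta}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Sharp Threshold for Multivariate Multi-Response Linear Regression via Block Regularized Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Support union recovery is studied for $K$ linear regressions with independent Gaussian designs whose covariances vary across tasks. \citet{WLX} showed that the $l_1/l_2$-regularized Lasso succeeds above a sample size of order $\psi\log(p-s)$ and fails below a sample size of the same order. Here $p$ is the dimension, $s$ is the size of the support union, and $\psi$ measures sparsity and overlap. We give a short proof of both statements. The noise is appended to the active design as one more column. Near isometry of this matrix, inserted into the optimality condition, controls the estimation error and the length of the residual at once. Each statement then follows from one bound on a Gaussian maximum, and no sample covariance matrix is inverted. The achievability theorem is obtained with its original constant. The converse is obtained for every regularization parameter, with twice the constant reached by the original proof. This constant is the best possible; the printed statement of the converse omits a factor $1/2$, without which it is false.
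\end{abstract}

\section{Introduction}

In the multivariate multi-response (MVMR) linear regression model, one observes
\begin{equation}\label{eq:model}
Y^{(k)}=X^{(k)}\beta^{*(k)}+W^{(k)},\qquad k=1,\ldots,K,
\end{equation}
where task $k$ has its own design $X^{(k)}\in\R^{n\times p}$, regression vector $\beta^{*(k)}\in\R^p$ and noise $W^{(k)}\in\R^n$. The features that matter to at least one task are indexed by the nonzero rows of $B^*=[\beta^{*(1)},\ldots,\beta^{*(K)}]$, and this index set is called the support union. The multi-task Lasso estimates it by solving
\begin{equation}\label{eq:lasso}
\min_{B\in\R^{p\times K}}F(B),\qquad
F(B)=\frac1{2n}\sum_{k=1}^K\big\|Y^{(k)}-X^{(k)}\beta^{(k)}\big\|^2+\lambda\sum_{j=1}^p\|B_j\|,
\end{equation}
where $\beta^{(k)}$ and $B_j$ are the columns and rows of $B$, the norm is Euclidean, and $\lambda=\lambda_n>0$.

For a single task with Gaussian design, the sample size at which the Lasso starts to recover the support was located by \citet{Wain09}. \citet{Oboz11} treated several tasks that share one design matrix, and \citet{Nega11} treated the model \eqref{eq:model} with an $l_1/l_\infty$ penalty. The threshold for \eqref{eq:lasso} is due to \citet{WLX}. It consists of an achievability theorem and a converse, and the present paper gives a simpler proof of both. All our comments on that work refer to its 2013 arXiv text.

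\subsection{Main Contributions}

Consider the minimizer of $F$ among matrices supported on the true support union. Recovery is governed by two features of this minimizer. Its error decides whether a relevant row is lost, and the lengths of its residuals decide whether an irrelevant row enters.

We show that one inequality controls both. Let $G$ be the $n\times(s+1)$ matrix formed by the whitened active columns of a task and its standardized noise, divided by $\sqrt n$. The scaled residual is $G\theta$, where $\theta$ lists the whitened error and the noise level. The optimality condition prescribes all coordinates of $G^TG\theta$ but the last, and the last coordinate of $\theta$ is known. Since $G^TG$ is close to the identity, this determines $\theta$ and $\|G\theta\|$ up to a small relative error (Lemma~\ref{lem:key}).

Besides the moment generating function of a squared Gaussian, achievability uses only the standard bound on the singular values of a Gaussian matrix. The converse adds the textbook comparison and concentration inequalities for a Gaussian maximum. These three facts are stated in Appendix~\ref{app:gauss}. No result from the Lasso literature is assumed.

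\subsection{Comparison to Previous Results}

The closest proofs are those of \citet{WLX} and of \citet{Oboz11}, which the former adapts. We know of no later simplification. The table lists the steps of \citet{WLX} that are removed.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.55\textwidth}p{0.35\textwidth}}
\hline
Earlier proof & This proof\\
\hline
Formulas involving the inverse sample covariance and a random projection, with spectral bounds for the inverse (their Appendices C, F) & Not needed\\
Three-term split of the dual variable, with control of a conditional expectation of the subgradient & Two terms, one of them bounded deterministically\\
Two successive approximations of the conditional variance, and a $\chi^2_{n-s}$ tail bound (their Appendix E) & Inequality \eqref{eq:key} and the triangle inequality\\
Separate bounds on the bias and noise parts of the error, with a union bound over the support & Inequality \eqref{eq:key} again\\
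Five kinds of exceptional events for achievability & Two\\
\hline
\end{tabular}
\end{center}

Several ingredients are inherited. The use of the restricted minimizer as a primal-dual witness is from \citet{Wain09}, and so is conditioning on the active design and the noise together. Our Lemma~\ref{lem:reduce} is the multi-task form of that step, and it uses the incoherence condition as in Appendix D of \citet{WLX}. For one task, \citet{Doss12} also reduce the problem to the length of the residual, which they compute from a pseudo-inverse and a projection. Inequality \eqref{eq:direction} is a variant of a lemma of \citet{Oboz11}. Proving the converse by Gaussian comparison and concentration follows \citet{Wain09}, \citet{Oboz11} and \citet{WLX}.

Appending the response or the noise to the design is a familiar device in sketched least squares \citep{Sarl06,Wood14} and in computations of the Lasso risk \citep{Stoj13,Oyma13}. To our knowledge, its use in Lemma~\ref{lem:key} for support recovery is new.

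\section{Problem Formulation and Notations}

The rows of $X^{(k)}$ are i.i.d.\ $\cN(0,\Sigma^{(k)})$, and $W^{(k)}=\sigma_kw_k$ with $w_k\sim\cN(0,I_n)$. All designs and noise vectors are mutually independent. We write $\sigma_{\max}=\max_k\sigma_k$ for the largest noise standard deviation.

\subsection{Notations}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. We put $\|B\|_{l_\infty/l_2}=\max_j\|B_j\|$ and $S(B)=\{j:B_j\ne0\}$, and
\[
S=S(B^*),\qquad s=|S|,\qquad N=p-s,\qquad b^*_{\min}=\min_{i\in S}\|B_i^*\|.
\]
A subscript $S$ or $S^c$ selects the corresponding features. For each task, let
\[
\Sigma_k=\Sigma^{(k)}_{SS},\qquad
A^{(k)}=\Sigma^{(k)}_{S^cS}\Sigma_k^{-1},\qquad
Q^{(k)}=\Sigma^{(k)}_{S^cS^c}-A^{(k)}\Sigma^{(k)}_{SS^c}.
\]
Thus $Q^{(k)}$ is the conditional covariance of the inactive features given the active ones. Define
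\begin{equation}\label{eq:rho}
\rho_u=\max_k\max_{j\in S^c}Q^{(k)}_{jj},\qquad
\rho_l=\frac12\min_k\min_{i\ne j\in S^c}\big(Q^{(k)}_{ii}+Q^{(k)}_{jj}-2Q^{(k)}_{ij}\big).
\end{equation}
The factor $1/2$ is present in \citet{Oboz11} and absent from \citet{WLX}; see Remark~\ref{rem:half}.

Let $Z^*\in\R^{s\times K}$ have rows $Z_i^*=B_i^*/\|B_i^*\|$ for $i\in S$, and let $z_k^*$ be its $k$th column. The threshold is expressed through
\[
\psi=\psi(B^*,\Sigma^{(1:K)})=\max_k\ z_k^{*T}\Sigma_k^{-1}z_k^*.
\]

\section{Main Results}

We first state the two theorems, and then discuss their constants and hypotheses.

\subsection{Achievability and Converse}

We consider sequences of problems with $s\to\infty$ and $N\to\infty$. The number $K$ is fixed, $\sigma_{\max}$ is bounded, and $\rho_u$ is bounded away from $0$ and $\infty$. These quantities are treated as constants by \citet{WLX}; see Remark~\ref{rem:conv}. The following conditions are theirs, with fixed constants $\gamma\in(0,1]$ and $C_{\min},C_{\max},D_{\max}\in(0,\infty)$.

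\begin{itemize}
\item[(C1)] $\sum_{i\in S}\max_k|A^{(k)}_{ji}|\le1-\gamma$ for every $j\in S^c$.
\item[(C2)] The spectrum of every $\Sigma_k$ lies in $[C_{\min},C_{\max}]$.
\item[(C3)] Every row of every $\Sigma_k^{-1}$ has $l_1$ norm at most $D_{\max}$.
\item[(P1)] $\lambda=\sqrt{f(p)\log p/n}$, where $f(p)\to\infty$ and $\lambda\to0$.
\item[(P2)] $\rho(n,s,\lambda)/b^*_{\min}\to0$, where
\[
\rho(n,s,\lambda)=\sqrt{\frac{8\sigma_{\max}^2s\log s}{nC_{\min}}}+\lambda\Big(D_{\max}+\frac{12s}{C_{\min}\sqrt n}\Big).
\]
\end{itemize}
Because $\sum_k\|z_k^*\|^2=s$, condition (C2) gives
\begin{equation}\label{eq:psi}
\frac{s}{KC_{\max}}\le\psi\le\frac{s}{C_{\min}}.
\end{equation}
We set $\kappa=1+\sqrt{KC_{\max}/C_{\min}}$.

\begin{theorem}\label{th:achieve}
Assume (C1)--(C3) and (P1)--(P2). Suppose that, for a fixed $v>0$,
\begin{equation}\label{eq:large}
n>2(1+v)\,\psi\log(p-s)\,\frac{\rho_u}{\gamma^2}.
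\end{equation}
Then for all large $p$, with probability at least
\[
1-2Ke^{-s/2}-(2+4/v)^{K/2}(p-s)^{-v/4},
\]
problem \eqref{eq:lasso} has a unique solution $\hB$, and this solution satisfies $S(\hB)=S$ and
\[
\|\hB-B^*\|_{l_\infty/l_2}\le7\sqrt K\,\rho(n,s,\lambda)=o(b^*_{\min}).
\]
\end{theorem}

\begin{theorem}\label{th:converse}
Assume (C1)--(C2) and $s/n\to0$, and let $\lambda_n>0$ be arbitrary. Suppose that, for a fixed $v\in(0,1)$,
\begin{equation}\label{eq:small}
n<2(1-v)\,\psi\log(p-s)\,\frac{\rho_l}{(2-\gamma)^2}.
\end{equation}
Then for all large $p$, with probability at least
\[
1-2Ke^{-s/2}-K\exp\Big(-\frac{v^2C_{\min}}{128\rho_u}\cdot\frac ns\Big),
\]
no solution $\hB$ of \eqref{eq:lasso} satisfies both $S(\hB)=S$ and $\|\hB-B^*\|_{l_\infty/l_2}\le vb^*_{\min}/(16\kappa)$. In particular, no solution recovers $S$ with error $o(b^*_{\min})$.
\end{theorem}

For large $p$, these probabilities exceed the bounds
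\[
1-Ke^{-c_0\log s}-e^{-c_1\log(p-s)}\qquad\text{and}\qquad1-e^{-c_2s}-c_3e^{-c_4n/s}
\]
of \citet{WLX}, with $c_0=1$, $c_1=v/5$, $c_2=1/3$, $c_3=K$ and $c_4=v^2C_{\min}/(128\sup\rho_u)$. Their converse also assumes $\lambda^2s\to\infty$, which we do not need.

\subsection{Implications}

For standard Gaussian designs the two thresholds coincide. The following example shows that the numerical constant cannot be improved in either theorem.

\begin{corollary}[Standard Gaussian Designs]\label{cor:standard}
Let $p=2s$, $\Sigma^{(k)}=I_p$, $\sigma_k=1$ and $\lambda=s^{-1/4}$, and let every entry of $B_S^*$ equal $s$. Take $n=\lceil\tau(s/K)\log s\rceil$ with $\tau>0$ fixed. With probability tending to one, the multi-task Lasso recovers $S$ with error $o(b^*_{\min})$ if $\tau>2$, and fails to do so if $\tau<2$.
\end{corollary}

\begin{proof}
Here $\psi=s/K$ and $\rho_u=\rho_l=1$, and (C1)--(C3) hold with all constants equal to $1$. Moreover $s/n\to0$, $f(p)$ is of order $\sqrt s$, $\rho(n,s,\lambda)=O(s^{1/4})$ and $b^*_{\min}\ge s$. Hence Theorem~\ref{th:achieve} applies if $\tau>2$, and Theorem~\ref{th:converse} applies if $\tau<2$.
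\end{proof}

\begin{remark}\label{rem:half}
Since the factor $1/2$ in \eqref{eq:rho} is missing from \citet{WLX}, their printed converse has $4(1-v)$ in place of $2(1-v)$ in \eqref{eq:small}. For every $v<1/2$ that statement is false. Indeed, the example above with $2<\tau<4(1-v)$ meets all its hypotheses, and recovery succeeds. For every $v\in(1/2,1)$ it follows from Theorem~\ref{th:converse} applied with $2v-1$. The argument in their Section 6 chooses $v>3/4$, so it covers half the range of sample sizes in Theorem~\ref{th:converse}.
\end{remark}

\begin{remark}\label{rem:conv}
Some convention on $\rho_u$ is unavoidable, since \eqref{eq:large} would otherwise allow $n<s$. The proof of Theorem~\ref{th:achieve} uses the bounds on $\rho_u$ and $\sigma_{\max}$ only to obtain
\[
s/n\to0\qquad\text{and}\qquad\rho_u\sigma_{\max}^2\log N/(n\lambda^2)\to0.
\]
Under \eqref{eq:large}, both limits are also implied by the estimate $\Gamma=o(s/n)$ on which Section 5 of \citet{WLX} relies. The proof of Theorem~\ref{th:converse} does not use these bounds.
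\end{remark}

\section{Proof of Theorem \ref{th:achieve}}\label{sec:achieve}

We begin with two lemmas that serve both theorems. They require only (C1), (C2) and
\[
\eps:=9\sqrt{s/n}\le1/2.
\]
Then $n>s$, so each $X_S^{(k)}$ has full column rank almost surely. Hence $F$ has a unique minimizer $\bB=[\bb^{(1)},\ldots,\bb^{(K)}]$ among the matrices that vanish on $S^c$. Let
\[
r_k=\frac{Y^{(k)}-X^{(k)}\bb^{(k)}}{\lambda\sqrt n},\qquad R=\max_k\|r_k\|.
\]
Both $\bB$ and the residuals $r_k$ are functions of $\cD=(X_S^{(k)},w_k)_{k\le K}$. Let $Z\in\R^{p\times K}$ have columns $X^{(k)T}r_k/\sqrt n$, and let $z_k\in\R^s$ be the $k$th column of $Z_S$. The quadratic part of $F$ has gradient $-\lambda Z$ at $\bB$. The optimality condition for $\bB$ is therefore
\begin{equation}\label{eq:kkt}
\|Z_i\|\le1\quad\text{and}\quad\bB_i=\|\bB_i\|\,Z_i\qquad\text{for }i\in S.
\end{equation}

The first lemma reduces the inactive rows to a Gaussian maximum.

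\begin{lemma}\label{lem:reduce}
There is a random matrix $g=(g_{jk})_{j\in S^c,\,k\le K}$, with independent columns of laws $\cN(0,Q^{(k)})$, for which
\[
M:=\max_{j\in S^c}\Big(\frac1n\sum_{k=1}^K\|r_k\|^2g_{jk}^2\Big)^{1/2}
\]
has the following properties. If $M<\gamma$, then $\bB$ is the unique solution of \eqref{eq:lasso}. If $M>2-\gamma$, then $\bB$ is not a solution.
\end{lemma}

\begin{proof}
Write $X^{(k)}_{S^c}=X_S^{(k)}A^{(k)T}+E^{(k)}$. The matrices $E^{(k)}$ have i.i.d.\ $\cN(0,Q^{(k)})$ rows, and they are independent of each other and of $\cD$. Let the $k$th column of $g$ be $E^{(k)T}r_k/\|r_k\|$, with a fixed unit vector in place of $r_k/\|r_k\|$ if $r_k=0$. Then $g$ has the stated law given $\cD$, and hence unconditionally. For $j\in S^c$,
\[
Z_{jk}=\sum_{i\in S}A^{(k)}_{ji}Z_{ik}+\frac{\|r_k\|}{\sqrt n}\,g_{jk}.
\]
As a vector indexed by $k$, the first term has norm at most $\sum_{i\in S}\max_k|A^{(k)}_{ji}|\,\|Z_i\|\le1-\gamma$. So $\max_{j\in S^c}\|Z_j\|$ is within $1-\gamma$ of $M$.

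If $M>2-\gamma$, some row has $\|Z_j\|>1$, which violates the optimality condition for \eqref{eq:lasso}. If $M<\gamma$, then $\|Z_j\|<1$ on $S^c$. Expanding the square and using \eqref{eq:kkt}, we have for every $B$
\[
F(B)-F(\bB)=\frac1{2n}\sum_{k=1}^K\big\|X^{(k)}(\beta^{(k)}-\bb^{(k)})\big\|^2+\lambda\sum_{j=1}^p\big(\|B_j\|-\langle Z_j,B_j\rangle\big).
\]
All terms are nonnegative. If they all vanish, then $B_{S^c}=0$ by the second sum, and then $B=\bB$ by the first.
\end{proof}

The second lemma is the main step. Put
\[
\Psi=\max_k\Big(z_k^{*T}\Sigma_k^{-1}z_k^*+\frac{\sigma_k^2}{\lambda^2}\Big),\qquad
L=\sqrt{\frac s{C_{\min}}}+\frac{\sigma_{\max}}\lambda,\qquad
\eta=\frac{\|\bB-B^*\|_{l_\infty/l_2}}{b^*_{\min}}.
\]
We have $\psi\le\Psi\le\psi+\sigma_{\max}^2/\lambda^2$, and $L\le\kappa\sqrt\Psi$ by \eqref{eq:psi}.

\begin{lemma}\label{lem:key}
On an event $\cE$ of probability at least $1-2Ke^{-s/2}$,
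\begin{align}
\max_k\big\|\beta_S^{*(k)}-\bb_S^{(k)}-\lambda\Sigma_k^{-1}z_k\big\|&\le2\eps\lambda L/\sqrt{C_{\min}},\label{eq:error}\\
\big|R-\sqrt\Psi\big|&\le\kappa(4\eps+2\eta)\sqrt\Psi.\label{eq:residual}
\end{align}
\end{lemma}

\begin{proof}
The matrix $G_k=n^{-1/2}\big[X_S^{(k)}\Sigma_k^{-1/2},\ w_k\big]\in\R^{n\times(s+1)}$ has i.i.d.\ $\cN(0,1/n)$ entries. Let $\cE$ be the event that the singular values of all the $G_k$ lie in $[1-\eps/3,1+\eps/3]$. It has the stated probability by fact (G1) of the appendix with $t=\sqrt s$. On $\cE$ we have $\|G_k^TG_k-I\|\le\eps$.

Fix $k$ and consider the following vectors in $\R^{s+1}$:
\[
\theta=\begin{pmatrix}\Sigma_k^{1/2}\big(\beta_S^{*(k)}-\bb_S^{(k)}\big)/\lambda\\ \sigma_k/\lambda\end{pmatrix},\qquad
a=\begin{pmatrix}\Sigma_k^{-1/2}z_k\\ \sigma_k/\lambda\end{pmatrix},\qquad
a^*=\begin{pmatrix}\Sigma_k^{-1/2}z_k^*\\ \sigma_k/\lambda\end{pmatrix}.
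\]
Then $r_k=G_k\theta$, and the first $s$ coordinates of $G_k^Tr_k$ form the vector $\Sigma_k^{-1/2}z_k$. Thus $a-\theta$ is obtained from $(G_k^TG_k-I)\theta$ by setting the last coordinate to zero, and so
\begin{equation}\label{eq:key}
\|a-\theta\|\le\eps\|\theta\|.
\end{equation}
By \eqref{eq:kkt}, $\|a\|\le L$. Hence $\|\theta\|\le2L$ and $\|a-\theta\|\le2\eps L$. Multiplying the first $s$ coordinates of $\theta-a$ by $\lambda\Sigma_k^{-1/2}$ gives \eqref{eq:error}.

For $i\in S$, \eqref{eq:kkt} gives $\|B_i^*\|(Z_i-Z_i^*)=(\|B_i^*\|-\|\bB_i\|)Z_i+(\bB_i-B_i^*)$, whence
\begin{equation}\label{eq:direction}
\|Z_i-Z_i^*\|\le2\eta.
\end{equation}
It follows that $\|a-a^*\|\le2\eta\sqrt{s/C_{\min}}\le2\eta L$, and
\[
\big|\|r_k\|-\|a^*\|\big|\le\big|\|G_k\theta\|-\|\theta\|\big|+\|\theta-a\|+\|a-a^*\|\le(4\eps+2\eta)L.
\]
The maximum of $\|a^*\|$ over $k$ is $\sqrt\Psi$, and $L\le\kappa\sqrt\Psi$. This proves \eqref{eq:residual}.
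\end{proof}

Now assume the hypotheses of Theorem~\ref{th:achieve}. By \eqref{eq:psi} and \eqref{eq:large}, $s/n=O(1/\log N)$. So $\eps\to0$, and the lemmas apply for large $p$.

\medskip
\emph{Analysis of the rows in $S$:} The entries of $z_k$ lie in $[-1,1]$. On $\cE$, (C3) and \eqref{eq:error} therefore give, for $s\ge3$,
\[
\big\|\bb^{(k)}-\beta^{*(k)}\big\|_{\infty}\le\lambda D_{\max}+\frac{18\lambda s}{C_{\min}\sqrt n}+18\sigma_{\max}\sqrt{\frac{s}{nC_{\min}}}\le7\rho(n,s,\lambda).
\]
Hence $\eta\le7\sqrt K\rho(n,s,\lambda)/b^*_{\min}$, which tends to $0$ by (P2). In particular $\eta<1$ for large $p$, and then $S(\bB)=S$.

\medskip
\emph{Analysis of the rows in $S^c$:} On $\cE$, \eqref{eq:residual} now gives $R^2\le(1+o(1))\Psi$ with a deterministic $o(1)$. By \eqref{eq:large} and (P1), for large $p$,
\[
\frac{2\rho_u\log N}{n}\,R^2\le(1+o(1))\Big(\frac{\gamma^2}{1+v}+\frac{2\rho_u\sigma_{\max}^2}{f(p)}\Big)\le\frac{\gamma^2}{1+v/2}.
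\]
Let $g_j$ be the $j$th row of $g$. Since $M^2\le R^2\max_j\|g_j\|^2/n$, we have $M<\gamma$ on $\cE$ unless $\|g_j\|^2\ge(2+v)\rho_u\log N$ for some $j$.

The entries of $g_j$ are independent centered Gaussians of variance at most $\rho_u$. So $\mE\exp\big(t\|g_j\|^2/(2\rho_u)\big)\le(1-t)^{-K/2}$ for $0<t<1$. With $t=(4+v)/(4+2v)$, Markov's inequality and a union bound give
\[
P\Big(\max_{j\in S^c}\|g_j\|^2\ge(2+v)\rho_u\log N\Big)\le(1-t)^{-K/2}N^{1-t(1+v/2)}=(2+4/v)^{K/2}N^{-v/4}.
\]
On $\cE$ and outside this event, $\bB$ is the unique solution by Lemma~\ref{lem:reduce}, and it has the required support and error. \qed

\section{Proof of Theorem \ref{th:converse}}

Since $s/n\to0$, Lemmas~\ref{lem:reduce} and~\ref{lem:key} apply for large $p$, and we may assume $4\kappa\eps\le v/8$. With $T=\sqrt{2\rho_l\log N}$, condition \eqref{eq:small} reads
\begin{equation}\label{eq:T}
\sqrt{(1-v)\psi/n}\;T>2-\gamma.
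\end{equation}
In particular, $T^2>n/\psi\ge C_{\min}n/s$ by \eqref{eq:psi}.

For $i\ne j$ in $S^c$ we have $\mE(g_{ik}-g_{jk})^2\ge2\rho_l$. By the comparison inequality (G2), $\mE\max_jg_{jk}\ge(1-v/8)T$ for large $N$. By the concentration inequality (G3),
\begin{equation}\label{eq:max}
\max_{j\in S^c}g_{jk}\ge(1-v/4)T\qquad\text{for every }k,
\end{equation}
except with probability at most
\[
K\exp\Big(-\frac{v^2T^2}{128\rho_u}\Big)\le K\exp\Big(-\frac{v^2C_{\min}}{128\rho_u}\cdot\frac ns\Big).
\]

Suppose that $\cE$ and \eqref{eq:max} hold, and that some solution of \eqref{eq:lasso} has support union $S$ and error at most $vb^*_{\min}/(16\kappa)$. This solution vanishes on $S^c$, so it equals $\bB$, and $2\kappa\eta\le v/8$. By \eqref{eq:residual}, some task $k$ has $\|r_k\|\ge(1-v/4)\sqrt\psi$. Keeping only this task in the definition of $M$ and using \eqref{eq:max} and \eqref{eq:T}, we obtain
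\[
M\ge(1-v/4)^2\sqrt{\psi/n}\;T\ge\sqrt{(1-v)\psi/n}\;T>2-\gamma.
\]
By Lemma~\ref{lem:reduce}, $\bB$ is not a solution. This contradiction proves the theorem. \qed

\section{Conclusions}

Both sides of the threshold of \citet{WLX} follow from one estimate. When the restricted minimizer is accurate, its longest scaled residual has length close to $\sqrt\Psi$, and recovery depends on the size of $\sqrt{\Psi/n}$ times a Gaussian maximum over the $p-s$ inactive features. The estimate comes from near isometry of the active design augmented by the noise, and the same inequality supplies the accuracy needed for achievability.

\appendix

\section{Bounds on Gaussian Matrices and Maxima}\label{app:gauss}

The following standard facts are used above.

\begin{itemize}
\item[(G1)] \emph{Singular values} \citep[Theorem II.13]{Davi01}. Let $H$ be an $n\times m$ matrix with i.i.d.\ $\cN(0,1)$ entries, where $m\le n$, and let $t>0$. With probability at least $1-2e^{-t^2/2}$, all singular values of $H$ lie in $[\sqrt n-\sqrt m-t,\ \sqrt n+\sqrt m+t]$.

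\item[(G2)] \emph{Sudakov--Fernique comparison} \citep[Theorem 2.2.3]{Adle07}. Let $(\xi_1,\ldots,\xi_N)$ be a centered Gaussian vector with $\mE(\xi_i-\xi_j)^2\ge2q\ge0$ for $i\ne j$, and let $h_1,\ldots,h_N$ be i.i.d.\ $\cN(0,1)$. Then $\mE\max_j\xi_j\ge\sqrt q\,\mE\max_jh_j$. We use this together with the classical limit $\mE\max_jh_j/\sqrt{2\log N}\to1$.

\item[(G3)] \emph{Concentration} \citep[Theorem 5.8]{Bouc13}. Let $(\xi_1,\ldots,\xi_N)$ be a centered Gaussian vector whose coordinates have variance at most $q$, where $q>0$. For every $t>0$,
\[
P\big(\max_j\xi_j\le\mE\max_j\xi_j-t\big)\le e^{-t^2/(2q)}.
\]
\end{itemize}

\end{document}
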